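# Model Predictive Control of Polynomial Size for Constrained Positive Systems with Retention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacity constraints on an unstable positive system limit the states from which it can be controlled, and their effect may appear only after exponentially many steps. We consider positive linear systems with linear cost that are stabilisable without capacities, and in which every compartment retains a fraction $\delta>0$ of its content in each step. For $\varepsilon\in(0,1]$, we construct a model predictive controller from one linear program of size polynomial in the bit length of the data, $1/\delta$ and $1/\varepsilon$. If any control keeps the system within its constraints from $(1+\varepsilon)x$, this controller stabilises it from $x$ without violating them. Its cost is at most the optimal infinite-horizon cost from $(1+\varepsilon)x$. Retention is not needed for driftless systems. In general, the dependence on $1/\delta$ cannot be removed unless $\mathrm P=\mathrm{NP}$.

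## I. Introduction

We study infinite-horizon control of positive systems $x(t+1)=Ax(t)+Bu(t)$ with limited storage and input capacities. The matrix $A$ may be unstable. The aim is a controller of polynomial size that works on almost the largest possible set of states.

Without capacities, the problem with linear cost has an explicit solution [2], [3]. Schurig et al. [1] use this solution to obtain horizon and performance bounds for model predictive control (MPC) with capacities, when $A=I$ and $B$ is an incidence matrix. They leave general dynamics open, pointing to the difficulty of finding admissible controls under instability.

Two obstacles arise. First, the zero input is no longer safe, so the controller must stay in the unknown set $\mathbb X_\infty$ of states from which the constraints can be met forever. Second, slow modes and small capacities can make the required horizon exponential in the bit length of the data.

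The main contribution, Theorem 2, overcomes both for systems that are stabilisable without capacities and have retention $\delta>0$. The prediction uses explicit Euler steps whose length doubles at regular intervals, with the dynamics imposed as inequalities. The feasible set of this linear program is invariant for the true closed loop and contains $(1+\varepsilon)^{-1}\mathbb X_\infty$. The closed-loop cost from $x$ is at most the optimal cost from $(1+\varepsilon)x$. The number of steps is polynomial in the dimension, $1/\delta$, $1/\varepsilon$ and the *logarithms* of two constants computed from the unconstrained solution.

The proof rests on a property of positive dynamics, stated in Theorem 3. With retention, every bounded trajectory can be replaced by a sequence on a fixed geometric time grid, at the price of a factor $1+\varepsilon$ in all loads. No smoothness, optimality or stability of the trajectory is needed.

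For general linear systems, $\mathbb X_\infty$ can be approached by set iteration [4] or by implicitly represented invariant sets [5]. Under suitable hypotheses, MPC with a long enough horizon stabilises compact subsets of its interior [6]. These results give no bound on size that is polynomial in the data, and even checking control invariance of a given polytope is coNP-complete [7]. For positive systems, linear programming yields linear gains with invariant boxes [8], without a comparison to $\mathbb X_\infty$.

The closest earlier result is the approximation scheme of Fleischer and Sethuraman [9] for fluid networks, which also uses a geometric time grid. Those dynamics have no state-dependent drift, so inputs can be averaged over an interval without changing its end state. This fails for general $A$. Growing steps are used in MPC by Shin and Zavala [10], on the basis of exponential decay of sensitivity. We need no such property. To our knowledge, no polynomial approximation scheme was known for constrained positive systems with general drift.

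*Notation:* Inequalities between vectors or matrices hold element-wise, $\mathbf 1$ is the vector of ones, and $e_i$ is the $i$-th basis vector. A *distribution* $\kappa$ is a non-negative sequence on $\mathbb Z$ with sum one. For a bounded sequence $f$, we write $(\kappa*f)(t)=\sum_\sigma\kappa_\sigma f(t+\sigma)$ and call any such vector an *average* of $f$. Expectation is denoted by $\mathbb E$.

## II. Problem setup

We use the system class of [3],
$$x(t+1)=Ax(t)+Bu(t),\qquad B=(B_1\ \cdots\ B_n),\tag{1}$$
with $x\in\mathbb R^n_{\ge0}$. The input is partitioned like $B$ and lies in
$$U(x)=\{(u_1,\dots,u_n)\in\mathbb R^m_{\ge0}\mid \mathbf 1^\top u_i\le E_i^\top x\ \text{ for all } i\},$$
where $E_i\in\mathbb R^n_{\ge0}$. In [1], $A=I$ and $E_i=e_i$. Let $\mathcal K$ be the set of gains with blocks $K_i=\theta_iE_i^\top$, where $\theta_i\ge0$ and $\mathbf 1^\top\theta_i\le1$.

**Assumption 1.** There is $\delta\in[0,1]$ with $A+BK\ge\delta I$ for all $K\in\mathcal K$.

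**Assumption 2.** Some $K\in\mathcal K$ makes $A+BK$ Schur stable.

Assumption 1 is in force throughout. For $\delta=0$ it is just positivity. We call $\delta$ the *retention*. A continuous-time system of this form whose closed-loop matrices are all Metzler has $\delta=1/2$ after Euler discretisation with a sufficiently short period.

States and inputs are treated together as pairs $\xi=(x,u)$ in the convex cone
$$\mathcal C=\{(x,u)\mid x\ge0,\ u\in U(x)\}.$$
We write $M\xi=x$ for the state and $P\xi=Ax+Bu$ for its successor.

**Lemma 1.** *For each $\xi=(x,u)\in\mathcal C$ there is $K\in\mathcal K$ with $u=Kx$. If $0\le x'\le x$, then $\xi'=(x',Kx')$ satisfies $\xi'\in\mathcal C$, $\xi'\le\xi$ and $0\le P\xi'\le P\xi$.*

*Proof.* Take $\theta_i=u_i/(E_i^\top x)$, or $\theta_i=0$ if the denominator vanishes. Both $K$ and $A+BK$ are non-negative. ∎

*Optimal Control Problem:* The capacities are described by
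$$\mathcal Z=\{\xi\in\mathcal C\mid H\xi\le\mathbf 1\},\qquad H\ge0.$$
The rows of $H$ include storage bounds $x\le\bar x$ with $\bar x>0$. Further rows may express input bounds or shared capacities. The stage cost is $\ell(\xi)=s^\top x+r^\top u$, with $s>0$ and $r\ge0$.

A *trajectory* is a sequence $\xi(t)=(x(t),u(t))\in\mathcal C$, $t\ge0$, satisfying (1). It is *admissible* if it stays in $\mathcal Z$. Let $\mathbb X_\infty$ be the set of initial states of admissible trajectories. For $x\in\mathbb X_\infty$, let $V_\infty(x)\in[0,\infty]$ be the infimum of $\sum_t\ell(\xi(t))$ over admissible trajectories from $x$. The closed-loop cost of a feedback law $\mu$ is denoted by $J^{\rm cl}_\infty(x,\mu)$.

*Example 1.* Let $\alpha=10^{-6}$, $E_i=e_i/2$ and
$$x_1^+=x_1-u_{1,1}-u_{1,2},\qquad x_2^+=(1+\alpha)x_2+u_{1,2}-u_2 .$$
The capacities are $\bar x=(1,2)$ and $u_2\le0.01\alpha$, and $\ell=x_1+\alpha x_2+u_{1,1}$. Both assumptions hold, with $\delta=1/2$. If $x_2\le0.01$, the input $u_2=\alpha x_2$ holds the state fixed. Otherwise $x_2-0.01$ grows geometrically. Hence $\mathbb X_\infty=[0,1]\times[0,0.01]$.

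## III. Solving the Optimal Control Problem

We begin with the known solution without capacities, including its short proof.

**Lemma 2** (cf. [3, Theorem 1]). *Under Assumption 2, there are $p>0$ and $K_0\in\mathcal K$ such that $A_0=A+BK_0$ is Schur stable,*
$$p=s+K_0^\top r+A_0^\top p,\tag{2}$$
*and every trajectory from $x$ costs at least $p^\top x$. Both can be computed by linear programming.*

*Proof.* Let $\mathcal B(p)=s+A^\top p+\sum_i\min\{r_i+B_i^\top p,0\}E_i$, where the minimum runs over all entries and zero. Iterating $\mathcal B$ from zero gives the finite-horizon optimal cost vectors without capacities. They are non-decreasing, and bounded by Assumption 2. Their limit $p$ satisfies $p=\mathcal B(p)$ and gives the lower bound on costs.

Choosing a minimiser in each block yields $K_0$ and (2). Thus $p>0$ and $A_0^\top p<p$, so $A_0$ is Schur stable. Any $p'\le\mathcal B(p')$ satisfies (2) with "$\le$", hence $p'\le p$. So $p$ maximises $\mathbf 1^\top p'$ subject to $p'\le\mathcal B(p')$, which is a linear program. ∎

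From this solution, define
$$\hat x=(I-A_0)^{-1}\bar x,\qquad \hat\xi=(\hat x,K_0\hat x),\qquad \Gamma=\|H\hat\xi\|_\infty,\qquad \Lambda=\frac{p^\top\bar x}{\min_i s_i\bar x_i}.$$
Then $\Gamma,\Lambda\ge1$ and $\bar x\le\hat x\le\Gamma\bar x$. Moreover,
$$A_0\hat x=\hat x-\bar x\le(1-1/\Gamma)\hat x,\qquad \ell(\hat\xi)=p^\top\bar x.\tag{3}$$

*Model Predictive Control:* Fix step lengths $h=(h_0,\dots,h_{N-1})$ with $h_0=1$ and $h_k\ge1$. At the state $x$, we solve the following linear program in the *nodes* $\zeta_k=(z_k,v_k)$:
$$V_h(x)=\min\Big\{\sum_{k=0}^{N-1}h_k\ell(\zeta_k)\ \Big|\ z_0=x,\ \ \zeta_N=0,\ \ \zeta_k\in\mathcal Z\text{ and (5) for }k<N\Big\},\tag{4}$$
$$z_{k+1}\ge z_k+h_k\big((A-I)z_k+Bv_k\big).\tag{5}$$
Let $\mathbb X_h$ be the polytope of states for which (4) is feasible. Set $\mu_h(x)=v_0$ for any optimal solution.

Although (5) is a coarse model of (1), the controller is safe for every choice of steps. The reason is that the parametrisation is invariant under a time shift, a principle also used in [11].

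**Theorem 1.** *For $x\in\mathbb X_h$, the closed loop under $\mu_h$ is admissible, remains in $\mathbb X_h$ and satisfies $J^{\rm cl}_\infty(x,\mu_h)\le V_h(x)$. The origin is exponentially stable on $\mathbb X_h$.*

*Proof.* Let $\zeta$ be optimal for $x$, and put
$$\zeta'_k=(1-1/h_k)\zeta_k+\zeta_{k+1}/h_k\in\mathcal Z,\qquad \zeta'_N=0.$$
Inequality (5) says exactly that $P\zeta_k\le z'_k$, and this also holds for $k=N$. Therefore
$$P\zeta'_k\le(1-1/h_k)z'_k+z'_{k+1}/h_k,$$
so $\zeta'$ satisfies (5). By telescoping, its cost is $V_h(x)-\ell(\zeta_0)$.

The true successor $x^+=P\zeta_0$ is at most $z'_0$. Use Lemma 1 to lower the state of $\zeta'_0$ to $x^+$. Since $h_0=1$, this preserves (5). Hence $x^+\in\mathbb X_h$ and
$$V_h(x^+)\le V_h(x)-\ell(x,\mu_h(x)).$$
Summation gives the cost bound. Finally, $V_h$ is continuous and piecewise affine on $\mathbb X_h$ with $V_h(0)=0$. Thus $s^\top x\le V_h(x)\le\gamma s^\top x$ for some $\gamma$, and $V_h$ decays geometrically. ∎

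The main result is that polynomially many steps lose almost nothing.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\delta>0$. Let $\varepsilon\in(0,1]$, and let $S\in\mathbb N$ satisfy*
$$2^S\ge\frac{3\Gamma}{\varepsilon}\ln\frac{6\Gamma\Lambda}{\varepsilon}.\tag{6}$$
*There is an explicit integer $R=O(n^{12}S^5\delta^{-4}\varepsilon^{-5})$ with the following property. Let $h$ consist of $1,2,4,\dots,2^{S-1}$, each repeated $R$ times, followed by one step of length $\Gamma$. Then*
$$(1+\varepsilon)^{-1}\mathbb X_\infty\subseteq\mathbb X_h\subseteq\mathbb X_\infty,\tag{7}$$
*and every $x\in(1+\varepsilon)^{-1}\mathbb X_\infty$ satisfies*
$$V_\infty(x)\le J^{\rm cl}_\infty(x,\mu_h)\le V_h(x)\le V_\infty\big((1+\varepsilon)x\big).\tag{8}$$
*For rational data, such an $h$ can be found and (4) solved in time polynomial in $1/\delta$, $1/\varepsilon$ and the bit length of the data and of $x$.*

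The systems of [1] have no retention, but are covered by the following consequence.

**Corollary 1.** *Let $A=I$, and let Assumptions 1 and 2 hold, possibly with $\delta=0$. For each $\varepsilon\in(0,1]$, some $h$ satisfies (7) and (8). The time bound of Theorem 2 holds without the dependence on $1/\delta$.*

Both statements are proved in Section V.

*Remark 1.* The last term of (8) is $1+\varepsilon$ times the optimal cost from $x$ when all capacities are divided by $1+\varepsilon$. It can exceed $(1+\varepsilon)V_\infty(x)$ considerably. The controller itself respects the original capacities exactly. Unlike the scheme in [1], program (4) has a terminal constraint, whose effect on the region of attraction and the cost is bounded by (7) and (8).

## IV. Compressing the Time Axis

This section concerns the dynamics alone. It uses neither the capacities, the cost nor Assumption 2.

**Theorem 3.** *Let $\delta>0$, $\varepsilon\in(0,1]$ and $S\in\mathbb N$. There is $R=O(n^{12}S^5\delta^{-4}\varepsilon^{-5})$, depending only on $n,\delta,\varepsilon,S$, such that for every bounded trajectory $\xi$ there are nodes $\zeta_0,\dots,\zeta_{RS}\in\mathcal C$ with these properties:*

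1. *$z_0\ge x(0)$, and (5) holds with $h_k=2^{\lfloor k/R\rfloor}$ for $k<RS$.*
2. *Each node is at most $1+\varepsilon$ times an average of $\xi$.*
3. *For the last node, this average involves only times $t\ge2^S$.*

A *plan* is a bounded sequence $\xi\colon\mathbb Z\to\mathcal C$ with $P\xi(t)\le M\xi(t+1)$ for all $t$. It describes a trajectory to which extra commodity may be added at any time. A bounded trajectory, extended by zero to negative times, is a plan. Plans are closed under sums, non-negative multiples, time shifts and the maps $\xi\mapsto\kappa*\xi$.

Sampling a plan at suitable random times gives long Euler steps without error.

**Lemma 3.** *Let $\phi$ be a plan, $T\in\mathbb Z$ and $R\in\mathbb N$. Let $Y_i$ be a sum of $i$ independent geometric random variables on $\{1,2,\dots\}$, each with mean $\bar h\ge1$. Then the nodes*
$$\zeta_k=\mathbb E\,\phi(T-Y_{R-k}),\qquad k=0,\dots,R,$$
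*lie in $\mathcal C$ and satisfy (5) with $h_k=\bar h$.*

*Proof.* The nodes are averages of $\phi$. By memorylessness, the law of $Y_i-1$ is the mixture of the laws of $Y_{i-1}$ and $Y_i$ with weights $1/\bar h$ and $1-1/\bar h$. Hence
$$P\zeta_k\le\mathbb E\,M\phi(T-Y_{R-k}+1)=z_{k+1}/\bar h+(1-1/\bar h)z_k.\qquad∎$$

Such a block starts at an average of the plan but ends at a single value. To join blocks, we must steer a plan onto an averaged copy of itself. This is impossible for a pure rotation of commodity around a ring, and retention is what excludes that case.

The next lemma quantifies this. Its proof combines a quantitative form of the eigenvalue argument of Dmitriev and Dynkin [12] with the standard contour estimate for Ritt operators (see [13]).

**Lemma 4.** *Let $Q\in\mathbb R^{n\times n}$ satisfy $Q\ge\delta I$ and $Q\mathbf 1\le\mathbf 1$, where $\delta>0$. Then, for $k\ge1$,*
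$$\|Q^k(I-Q)\|_\infty\le\frac{100\,n^4}{\delta^2k}.$$

*Proof.* Put $D=2\pi n^2/\delta$. We first show that
$$\|(\lambda I-Q)^{-1}\|_\infty\le D/|\lambda-1|\qquad\text{for }\lambda=e^{\mathrm i\theta},\ 0<|\theta|\le\pi.\tag{9}$$
By conjugation, assume $\theta>0$. Let $v\in\mathbb C^n$ have $\|v\|_\infty=1$, and put $\rho=\|(\lambda I-Q)v\|_\infty$. We need $\rho\ge|\lambda-1|/D$.

Suppose $\theta\ge1/(2n^2)$, so that $|\lambda-1|\ge1/(\pi n^2)$. Since $|\lambda-\delta|^2=(1-\delta)^2+\delta|\lambda-1|^2$ and $\|Q-\delta I\|_\infty\le1-\delta$,
$$\rho\ge|\lambda-\delta|-(1-\delta)\ge\delta|\lambda-1|^2/2\ge|\lambda-1|/D.$$

Suppose instead $\theta<1/(2n^2)$. The function $g(\tau)=\|\operatorname{Re}(e^{\mathrm i\tau}v)\|_\infty$ is $\pi$-periodic and 1-Lipschitz, with maximum one. As $Q$ is a real contraction, $g(\tau+\theta)\le g(\tau)+\rho$. The arguments of the entries of $v$, taken modulo $\pi$, leave a gap of length at least $\pi/n$. So at some point $g\le\cos(\pi/(2n))\le1-1/n^2$. At most $\pi/\theta$ steps of length $\theta$ lead from there to within $\theta$ of a maximiser. Thus $1/n^2\le\pi\rho/\theta+\theta$, and $\rho\ge\theta/(2\pi n^2)\ge|\lambda-1|/D$. This proves (9).

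Now assume that $Q$ is Schur stable. By (9) and a Neumann series, the resolvent exists and has norm at most $2D/|\lambda-1|$ on the segment from $\lambda$ to
$$\lambda'(\theta)=\big(1-|\theta|/(\pi D)\big)e^{\mathrm i\theta}.$$
The curve $\lambda'$ therefore encloses the spectrum. On it, $|\lambda'-1|\le1.1|\lambda-1|$ and $|d\lambda'/d\theta|\le1.1$. Cauchy's formula gives
$$\|Q^k(I-Q)\|_\infty\le\frac{2.42D}{2\pi}\int_{-\pi}^{\pi}e^{-k|\theta|/(\pi D)}\,d\theta\le\frac{2.42D^2}{k}\le\frac{100n^4}{\delta^2k}.$$
For general $Q$, apply this to $cQ$ and let $c\uparrow1$. ∎

We can now steer a plan onto its average. The transfer is made in many small portions. Each portion causes a signed error, which is carried by a small background flow until it has nearly cancelled. The same background then serves the next portion.

**Lemma 5.** *Let $\delta>0$ and $\eta\in(0,1)$. There is an integer $q\ge4$, depending only on $n,\delta,\eta$ and of order $O(n^6\delta^{-2}\eta^{-2})$, with the following property. Let $\xi$ be a plan, $w\in\mathbb N$, $\kappa$ a distribution on $\{-w,\dots,0\}$, and $T=qw$. Then there are a plan $\phi$ and a distribution $\nu$ on $\{\sigma\ge-T/2\}$ such that:*

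- *(a) $\phi(t)\ge\xi(t)$ for $t\le0$;*
- *(b) each $\phi(t)$ is at most $1+\eta$ times an average of $\xi$;*
- *(c) $\phi(T)\le\big(\kappa*(\xi+\eta\,\nu*\xi)\big)(T)$.*

*Proof.* Write $x=M\xi$, and write $\xi'\preceq\xi''$ if $\xi''-\xi'\in\mathcal C$. This relation implies $\xi'\le\xi''$. Set
$$C=200n^4/\delta^2,\quad q_1=\lceil512n/\eta\rceil,\quad q_2=2\lceil160nC/\eta\rceil,\quad q=2q_1q_2,\quad W=q_2w.$$
Divide $[0,T]$ into $q_1$ windows by the times $t_i=2Wi$.

*Step 1: the background.* Let $\beta=1-1/(4W)$, so that $\beta^{2W}\ge1/2$. Define the plans
$$a(t)=(1-\beta)\sum_{\sigma\ge0}\beta^\sigma\xi(t+\sigma),\qquad b(t)=a(t-3W).$$
Then $b=\nu*\xi$ for a distribution $\nu$ supported on $\sigma\ge-3W\ge-T/2$. Since $\beta a(t+1)\preceq a(t)$,
$$a(t+\sigma)\preceq2a(t)\qquad\text{for }0\le\sigma\le2W.\tag{10}$$

*Step 2: the transfer.* Let $\omega(\tau)=4W^{-2}\max\{0,\min\{\tau,W-\tau\}\}$. As $W$ is even, this is a distribution. It is bounded by $2/W$ and has Lipschitz constant $4/W^2$. Let $\chi$ be zero for $t\le0$ and one for $t\ge T$, with
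$$\chi(t_i+\tau)-\chi(t_i+\tau-1)=\omega(\tau)/q_1\qquad(0\le i<q_1,\ 1\le\tau\le2W).$$
The mixture $\psi=(1-\chi)\xi+\chi\,(\kappa*\xi)$ lies in $\mathcal C$ and satisfies
$$P\psi(t-1)\le M\psi(t)+d(t),\qquad d(t)=\big(\chi(t)-\chi(t-1)\big)\big(x-\kappa*x\big)(t).\tag{11}$$

*Step 3: one gain per window.* Fix a window $i$. By Lemma 1, $a(t_i-W)=(y,Ky)$ for some $K\in\mathcal K$. This is the usual passage from a discounted occupation measure to a stationary policy [14]. Put $\bar A=A+BK$. Since $a$ is a plan,
$$\bar Ay\le Ma(t_i-W+1)\le y/\beta.$$
The vectors that vanish wherever $y$ vanishes thus form an $\bar A$-invariant subspace. On it, use the norm $\|z\|=\max_{y_j>0}|z_j|/y_j$. Then $\|\bar A^k\|\le\beta^{-k}\le2$ for $k\le2W$.

The definition of $a$ gives $\sum_{|\tau|\le W}x(t_i+\tau)\le8Wy$. These states therefore lie in the subspace. Bounding the maximum over coordinates by their sum, we get
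$$\sum_{|\tau|\le W}\|x(t_i+\tau)\|\le8nW.\tag{12}$$
After diagonal scaling by $y$, the restriction of $\beta\bar A$ satisfies the hypotheses of Lemma 4 with $3\delta/4$ in place of $\delta$. Using
$$\bar A^k-\bar A^{k+1}=\beta^{-k-1}(\beta\bar A)^k\big((I-\beta\bar A)-(1-\beta)I\big),$$
we obtain
$$\|\bar A^k-\bar A^{k+1}\|\le(2C+1/2)/W\qquad\text{for }W\le k<2W.\tag{13}$$

*Step 4: the error nearly cancels.* Define $f_i(0)=0$ and $f_i(\tau)=\bar Af_i(\tau-1)+d(t_i+\tau)$ for $1\le\tau\le2W$. By (12), the norms of $d$ in the window sum to at most $32n/q_1$. Hence
$$\|f_i(\tau)\|\le64n/q_1\le\eta/8.\tag{14}$$
Let $G(\tau)=\omega(\tau)\bar A^{2W-\tau}$ for $0\le\tau\le W$, and $G(\tau)=0$ otherwise. By (13),
$$\|G(\tau)-G(\tau-1)\|\le\frac{8}{W^2}+\frac2W\cdot\frac{2C+1/2}{W}\le\frac{5C}{W^2}.$$
A change of summation index gives
$$f_i(2W)=\frac1{q_1}\sum_\sigma\kappa_\sigma\sum_{|\tau|\le W}\big(G(\tau)-G(\tau-\sigma)\big)x(t_i+\tau).$$
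Since $|\sigma|\le w$, (12) yields
$$\|f_i(2W)\|\le\frac{40nC}{q_1q_2}\le\frac{\eta}{8q_1}.\tag{15}$$

*Step 5: the plan.* Put $c_i=(\eta/4)(1+i/q_1)$. For $t=t_i+\tau$ with $0\le\tau<2W$, and with $K$ the gain of window $i$, define
$$\phi(t)=\psi(t)+\big(f_i(\tau),Kf_i(\tau)\big)+c_ib(t).$$
Let $\phi=\xi$ for $t<0$, and $\phi=\kappa*\xi+(\eta/2)b$ for $t\ge T$.

By (10), $(y,Ky)\preceq2b(t)$ for $t_i\le t\le t_{i+1}$. Together with (14), this gives
$$\pm\big(f_i(\tau),Kf_i(\tau)\big)\preceq(\eta/8)(y,Ky)\preceq(\eta/4)b(t).$$
Hence $\psi\preceq\phi\preceq\psi+\eta b$ at all times. So $\phi$ is bounded, lies in $\mathcal C$ and satisfies (a) and (b).

For $t=t_i+\tau$ with $1\le\tau\le2W$, (11) gives
$$P\phi(t-1)\le M\psi(t)+f_i(\tau)+c_iMb(t).$$
If $\tau<2W$, the right-hand side equals $M\phi(t)$. If $\tau=2W$, it is at most $M\phi(t)$, because (15) implies $f_i(2W)\le(c_{i+1}-c_i)Mb(t_{i+1})$. The plan inequality is immediate for $t\le0$ and $t>T$. Thus $\phi$ is a plan.

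Finally, (10) gives $b(T)\le2(\kappa*b)(T)$, which proves (c). ∎

*Proof of Theorem 3.* Extend $\xi$ by zero. Let $\eta=\varepsilon/(5S)$, take $q$ from Lemma 5, and set
$$L=2\lceil5q/\eta\rceil,\qquad R=(2q+\tfrac12)L,\qquad w_j=2^jL,\qquad T_j=qw_{j+1}.$$
Then $R=O(q^2/\eta)$, as claimed.

For $\bar h=2^j$, the variable $Y_R$ of Lemma 3 has mean $T_j+w_j/2$ and variance at most $4^jR$. By Chebyshev's inequality, the event $T_j-Y_R\in[-w_j,0]$ fails with probability at most $4R/L^2\le\eta$. Let $\kappa^j$ be the law of $T_j-Y_R$ conditioned on this event. In particular, $\kappa^0$ is the point mass at $-L/2$.

Start with $\xi^0(t)=\xi(t+L/2)$. For $j=0,\dots,S-1$, apply Lemma 5 to $\xi^j/(1-\eta)$, with width $w_{j+1}$ and distribution $\kappa^{j+1}$. Call the results $\phi^j$ and $\nu^j$, and define the plan
$$\xi^{j+1}(t)=\frac{(\xi^j+\eta\,\nu^j*\xi^j)(t+T_j)}{1-\eta}.$$
Lemma 3, applied to $\phi^j$ at $T_j$, gives nodes $\zeta^j_0,\dots,\zeta^j_R$ with step $2^j$. By (a), non-negativity of $\phi^j$, and (c),
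$$\zeta_0^j\ge(\kappa^j*\xi^j)(0),\qquad \zeta_R^j=\phi^j(T_j)\le(\kappa^{j+1}*\xi^{j+1})(0).\tag{16}$$
Thus $\zeta^0_0\ge\xi(0)$, and the last node of each block is at most the first node of the next. Replacing the former by the latter preserves (5) and joins the blocks. This proves property 1.

Put $\varrho=(1+\eta)/(1-\eta)$, so that $\varrho^S\le e^{\varepsilon/2}\le1+\varepsilon$. By induction, $\xi^j=\varrho^j\,m^j*\xi$ for a distribution $m^j$ on non-negative integers. By (b), every node of block $j$ is at most $\varrho^{j+1}$ times an average of $\xi$. Any weight on negative times can be moved to time zero. This proves property 2.

Finally, $m^S$ is supported on $\sigma\ge T_{S-1}/2\ge2w_S$, and $\kappa^S$ on $\sigma\ge-w_S$. Since $w_S\ge2^S$, property 3 follows from (16). ∎

## V. Bounding the Optimal Value Function

To meet the terminal constraint, we need a trajectory that decays at a known rate. We obtain it by gradually handing commodity over to the unconstrained optimal gain. This plays the role of the scaled gain in [1], but does not require the zero input to be safe.

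*Proof of Theorem 2.* Theorem 1 gives the second inclusion in (7) and the first two inequalities in (8). For the rest, let $\xi(t)=(x(t),u(t))$ be any admissible trajectory from $(1+\varepsilon)x$, with cost $J\le\infty$. It suffices to find a feasible point of (4) with cost at most $J$.

*Step 1: forcing decay.* Put $\varepsilon'=\varepsilon/3$ and $\beta=1-\varepsilon'/\Gamma$, and define
$$f(t)=(1-\beta)\sum_{\tau=0}^t\beta^\tau A_0^{t-\tau}x(\tau),\qquad \xi'(t)=\beta^{t+1}\xi(t)+\big(f(t),K_0f(t)\big).$$
Substitution shows that $\xi'$ is a trajectory with the same initial state. Since $x(\tau)\le\bar x$, we have $f(t)\le(1-\beta)\hat x$. Therefore $H\xi'(t)\le(1+\varepsilon')\mathbf 1$.

By (2), the cost of $\xi'$ is
$$\sum_t\beta^{t+1}\ell(\xi(t))+(1-\beta)\sum_\tau\beta^\tau p^\top x(\tau).$$
Lemma 2 gives $p^\top x(\tau)\le\sum_{t\ge\tau}\ell(\xi(t))$. Exchanging the sums shows that this cost is at most $J$.

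Let $\vartheta=\min\{1,J/\min_is_i\bar x_i\}$. Then $x(t)\le\vartheta\bar x\le\vartheta\hat x$. Summing a geometric series with (3) gives $f(t)\le\vartheta\beta^{t+1}\frac{\varepsilon'}{1-\varepsilon'}\hat x$. Hence $M\xi'(t)\le2\vartheta\beta^t\hat x$. In particular, $\xi'$ has finite cost even if $J=\infty$. By (6),
$$M\xi'(t)\le\frac{\vartheta\varepsilon'}{\Gamma\Lambda}\,\hat x\qquad\text{for }t\ge2^S.\tag{17}$$

*Step 2: compression.* Append a state $x_{n+1}$ with $x_{n+1}(0)=0$ and $x_{n+1}^+=x_{n+1}+\ell(x,u)$. The enlarged system satisfies Assumption 1 with the same $\delta$, and the enlarged $\xi'$ is bounded. Apply Theorem 3 in dimension $n+1$ with accuracy $\varepsilon'$. This fixes $R$.

The resulting nodes satisfy $H\zeta_k\le(1+\varepsilon')^2\mathbf 1$. Summing the last coordinate of (5) gives
$$\sum_{k<RS}h_k\ell(\zeta_k)\le(1+\varepsilon')J.$$
Now discard the appended state.

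*Step 3: the last node.* By (17) and property 3, $z_{RS}\le c\hat x$ with $c=(1+\varepsilon')\vartheta\varepsilon'/(\Gamma\Lambda)$. Replace $\zeta_{RS}$ by $c\hat\xi$, which preserves (5) at the preceding step. Since $c\Gamma\le1$, this node lies in $\mathcal Z$. By (3), it satisfies (5) with step $\Gamma$ and next state zero. Its cost is
$$c\,\Gamma\,p^\top\bar x\le(1+\varepsilon')\varepsilon'J.$$

The total cost is at most $(1+\varepsilon')^2J$, and $(1+\varepsilon')^2\le1+\varepsilon$. Dividing all nodes by $1+\varepsilon$ gives nodes in $\mathcal Z$ with $z_0\ge x$ and cost at most $J$. Lemma 1 lowers $z_0$ to $x$, as in Theorem 1.

*Step 4: running time.* The quantities $p$, $K_0$, $\hat x$, $\Gamma$ and $\Lambda$ come from one linear program and one linear system, so they have polynomial bit length. Thus $S$ can be taken polynomial in the bit length and $\log(1/\varepsilon)$. Program (4) has $N=RS+1$ steps and coefficients of polynomial bit length. ∎

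*Proof of Corollary 1.* Put $\delta=\varepsilon/3$ and replace each $E_i$ by $(1-\delta)E_i$. The closed-loop matrices of this slowed system are $\delta I+(1-\delta)(I+BK)$ with $K\in\mathcal K$. It therefore satisfies both assumptions with retention $\delta$.

Take an admissible trajectory of the original system from $(1+\varepsilon)x$, with cost $J$. Let $Z_t$ count the successes in $t$ independent trials of probability $1-\delta$. Then
$$\mathbb E\big(x(Z_t),(1-\delta)u(Z_t)\big)$$
is an admissible trajectory of the slowed system. It costs at most $J/(1-\delta)$, since $Z_t$ spends an expected time $1/(1-\delta)$ at each value.

Multiply it by $(1+\varepsilon/3)/(1+\varepsilon)\le1-\delta$. The result starts at $(1+\varepsilon/3)x$ and costs at most $J$. Now apply Theorem 2 to the slowed system with accuracy $\varepsilon/3$. Every feasible point of its program is feasible for the original system, and Theorem 1 gives the remaining claims. ∎

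For general $A$, the running time has to depend on the retention.

**Proposition 1.** *Fix $c\in\mathbb N$. Unless $\mathrm P=\mathrm{NP}$, no algorithm with running time polynomial in the bit length alone accepts every $x\in c^{-1}\mathbb X_\infty$ and rejects every $x\notin\mathbb X_\infty$. This holds even for systems with $B=0$, Schur stable $A$ and $\delta>0$.*

*Proof.* We use the encoding of assignments by residues from [15], and the following consequence of [16], [17]. There is an alphabet $\Sigma=\{0,\dots,|\Sigma|-1\}$, depending only on $c$, for which this problem is NP-hard: given $k$ constraints, each on two distinct $\Sigma$-valued variables, distinguish satisfiable instances from those in which no assignment satisfies more than $k/(4c)$ constraints.

Give the variables distinct primes $\pi_i\ge|\Sigma|$ of polynomial magnitude. Put $T=\prod_i\pi_i$ and $\delta=1/(4T)$. A time $t$ assigns $t\bmod\pi_i$ to variable $i$. Let $\operatorname{sat}(t)$ count the satisfied constraints, where values outside $\Sigma$ satisfy none. Every assignment occurs for some $t<T$.

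For each constraint $e$ on variables $i,j$, introduce a ring of states indexed by $l$ modulo $\pi_i\pi_j$. Add one further state $x_*$, and set
$$x_{e,l}^+=\delta x_{e,l}+(1-2\delta)x_{e,l+1},\qquad x_*^+=\delta x_*+\sum_ex_{e,0}.$$
This system is Schur stable and has polynomial bit length. The storage bounds are one on the rings and $k/(3c)$ for $x_*$. In the initial state $x^0$, let $x_*=0$, and let $x_{e,l}$ be one if $l$ satisfies $e$ and zero otherwise.

The ring states never exceed one, and
$$\sum_ex_{e,0}(t)=\sum_{\tau=0}^t\binom t\tau(1-2\delta)^\tau\delta^{t-\tau}\operatorname{sat}(\tau).$$
If $\operatorname{sat}\le k/(4c)$, then $x_*\le k/(4c(1-\delta))\le k/(3c)$ at all times, so $x^0\in\mathbb X_\infty$. If $\operatorname{sat}(t)=k$ for some $t<T$, then $x_*(t+1)\ge(1-2\delta)^tk\ge k/2$, so $x^0/c\notin\mathbb X_\infty$. Running the algorithm on $x^0/c$ would distinguish the two cases. ∎

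One question can nevertheless be decided exactly without retention. The horizon bound in [1] rests on an estimate $V_\infty(x)\le\gamma s^\top x$ over the whole storage box. For general dynamics, an $n$-step linear program decides whether such a $\gamma$ exists.

**Proposition 2.** *Let $\delta\ge0$. The following are equivalent:*

- *(i) every $x\in[0,\bar x]$ lies in $\mathbb X_\infty$ and satisfies $V_\infty(x)\le\gamma s^\top x$, for a common $\gamma$;*
- *(ii) some pairs $\xi(0),\dots,\xi(n-1)\in\mathcal Z$ steer (1) from $\bar x$ to a state $x(n)<\bar x$.*

*Proof.* Given (ii), take the $n$ gains from Lemma 1 and apply them periodically. From every $x\in[0,\bar x]$, the resulting trajectory is admissible and decays geometrically. Its cost is a linear function $\hat p^\top x$, so (i) holds with $\gamma=\max_i\hat p_i/s_i$.

Given (i), fix $\xi^\circ\in\mathcal Z$ with $M\xi^\circ=\bar x$ and $P\xi^\circ\le\bar x$. Let $\mathcal R_t$ be the convex set of states in $[0,\bar x]$ reachable from $\bar x$ by $t$ pairs in $\mathcal Z$. Let $I_t$ contain the indices $i$ for which some $z\in\mathcal R_t$ has $z_i<\bar x_i$. By convexity, one state $z^t\in\mathcal R_t$ has this property for all $i\in I_t$. Applying $\xi^\circ$ first and then using Lemma 1 shows that $I_t\subseteq I_{t+1}$.

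Suppose $I_t=I_{t+1}$ and $i\in I_{t+2}$. Choose $\xi\in\mathcal Z$ with $M\xi\in\mathcal R_{t+1}$, $P\xi\le\bar x$ and $(P\xi)_i<\bar x_i$. As $M\xi$ agrees with $\bar x$ outside $I_t$, we have $z^t\le M((1-\lambda)\xi^\circ+\lambda\xi)$ for small $\lambda>0$. Lemma 1 then gives $z^t$ a successor at most $(1-\lambda)\bar x+\lambda P\xi$, so $i\in I_{t+1}$.

Hence $I_t$ is constant for $t\ge n$. A trajectory of finite cost tends to zero, so $I_n$ contains every index. ∎

## VI. Numerical Example

We return to Example 1, where the relevant quantities can be found by hand.

Consider first MPC with unit steps and no terminal conditions, with horizon $2\le N\le693\,000$, at a state $(x_1,0)$. Since $(1+\alpha)^N<2$, the storage bound on $x_2$ is inactive in the prediction. A unit moved to compartment 2 and left there costs $(1+\alpha)^{N-1}-1<1$. Keeping it in compartment 1 or removing it costs at least one. Every optimal first input therefore has $u_{1,2}=x_1/2$. For $x_1>0.02$, the closed loop leaves $\mathbb X_\infty$ in one step.

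A terminal set on which $K_0$ is admissible prevents this, but requires $x_2\le0.02\alpha$ at the end of the horizon. The gap $0.01-x_2$ grows by at most a factor $1+\alpha$ per step. Feasibility at $x_2=0.01/1.01$ thus needs more than $4.6\cdot10^6$ steps.

Now take (4) with only two steps, $h=(1,10^8)$. For $x\in\mathbb X_\infty/1.01$, the choice
$$z_0=z_1=x,\qquad v_0=(0,0,\alpha x_2),\qquad v_1=(10^{-8}x_1,\,0,\,1.01\alpha x_2)$$
is feasible. By Theorem 1, this controller stabilises all of $\mathbb X_\infty/1.01$ without violating a constraint.

## VII. Conclusions

For positive systems that are stabilisable without capacities, and have either retention $\delta>0$ or $A=I$, one linear program gives a stabilising controller on $(1+\varepsilon)^{-1}\mathbb X_\infty$ with cost at most $V_\infty((1+\varepsilon)x)$. Its size is polynomial in the bit length and $1/\varepsilon$, and in the first case also in $1/\delta$. Slow modes and small capacities enter only through logarithms.

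The degree of the polynomial is high, so Theorem 2 is a complexity result and not a tuning rule. In practice one can start with few steps and refine, since Theorem 1 holds for every choice. The smallest sufficient number of steps remains open, as does the treatment of disturbances.

## References

[1] R. Schurig, D. Ohlin, A. Rantzer, E. Tegling and R. Findeisen, "Model predictive control for constrained linear positive systems on graphs," arXiv:2605.28550, 2026.

[2] A. Rantzer, "Explicit solution to Bellman equation for positive systems with linear cost," *Proc. IEEE Conf. Decision and Control*, 2022.

[3] D. Ohlin, E. Tegling and A. Rantzer, "Optimal control of linear cost networks," *European J. Control*, 2024.

[4] P.-O. Gutman and M. Cwikel, "An algorithm to find maximal state constraint sets for discrete-time linear dynamical systems with bounded controls and states," *IEEE Trans. Automat. Control*, vol. 32, 1987.

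[5] T. Anevlavis, Z. Liu, N. Ozay and P. Tabuada, "Controlled invariant sets: implicit closed-form representations and applications," *IEEE Trans. Automat. Control*, 2024.

[6] A. Boccia, L. Grüne and K. Worthmann, "Stability and feasibility of state constrained MPC without stabilizing terminal constraints," *Systems & Control Letters*, vol. 72, 2014.

[7] M. E. Villanueva and B. Houska, "Verifying control invariance of H-polytopes is coNP-complete," arXiv:2610.36773, 2026.

[8] M. Ait Rami and F. Tadeo, "Controller synthesis for positive linear systems with bounded controls," *IEEE Trans. Circuits Syst. II*, vol. 54, 2007.

[9] L. Fleischer and J. Sethuraman, "Efficient algorithms for separated continuous linear programs: the multicommodity flow problem with holding costs and extensions," *Math. Oper. Res.*, vol. 30, pp. 916–938, 2005.

[10] S. Shin and V. M. Zavala, "Diffusing-horizon model predictive control," *IEEE Trans. Automat. Control*, vol. 68, 2023.

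[11] M. Muehlebach and R. D'Andrea, "Parametrized infinite-horizon model predictive control for linear time-invariant systems with input and state constraints," *Proc. American Control Conf.*, 2016.

[12] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, 1946.

[13] B. Nagy and J. Zemánek, "A resolvent condition implying power boundedness," *Studia Math.*, vol. 134, 1999.

[14] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[15] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," *Proc. ACM Symp. Theory of Computing*, 1973.

[16] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[17] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.
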